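\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}

\newcommand{\HK}{\mathcal H_K}
\newcommand{\Ncl}{\mathcal N}
\newcommand{\Pcl}{\mathcal P}
\newcommand{\R}{\mathbb R}
\newcommand{\lm}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\bigo}{\mathcal O}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\trace}{\operatorname{trace}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem*{hyp}{Hypothesis}
\newtheorem*{xmpl}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title[The cost of learning under low smoothness]{Subquadratic learning of
regression functions of low smoothness is equivalent to fast solution of
linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

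\begin{document}

\begin{abstract}
This paper determines when the minimax rates of misspecified kernel regression
can be attained at subquadratic cost. The answer depends on one number, the
exponent $w(s)$ for solving dense positive definite systems whose eigenvalues
decay like $j^{-1/s}$. For smoothness $r>s(w(s)-2)/4$, plain Nystr\"om
subsampling attains the rate at subquadratic cost. For smaller $r$, no method
that returns a kernel expansion does. Hence such methods can be subquadratic for
all low smoothness if and only if all polynomially conditioned systems of order
$k$ can be solved in $k^{2+o(1)}$ operations. There is no obstruction for
$s\ge1/4$. For $s<1/4$ the threshold is positive and explicit under a hardness
hypothesis for linear systems, and a second reduction extends it to arbitrary
predictors. Below the threshold, one value of the regularization parameter gives
the best exponent that subquadratic cost allows, whatever the smoothness.
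\end{abstract}

\maketitle

\section{Introduction}

In supervised learning with the squared loss one observes a sample
$z=\{(x_i,y_i)\}_{i=1}^n$, drawn independently from an unknown distribution
$\rho$ on $X\times\R$, and tries to recover the regression function
$f_\rho(x)=\mathbf E[y\,|\,x]$. The error is measured in the norm
$\norm{\cdot}_\rho$ of $L_2(X,\rho_X)$, where $\rho_X$ is the marginal
distribution. Kernel methods take the estimator from the reproducing kernel
Hilbert space $\HK$ of a Mercer kernel $K$. The Gram matrix has $n^2$ entries,
so for large samples one asks for \emph{subquadratic} cost $o(n^2)$. Nystr\"om
subsampling \cite{WS} is the usual way to get there, and if $f_\rho\in\HK$ it
loses no accuracy \cite{RCR,FALKON}.

Lu, Math\'e and Pereverzyev Jr.\ \cite{LMP} took up the question of subquadratic
cost in the misspecified case $f_\rho\notin\HK$. For H\"older smoothness
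$r\le1/2$ and an effective dimension of order $\lm^{-s}$ they obtained the rate
$n^{-r/(1+s)}$, with a regularization parameter that does not depend on $r$.
Their cost is subquadratic if the kernel obeys a source condition of order
$\gamma$ with $2\gamma+s>1$. Under conditions of this kind the better, minimax
optimal rate
\begin{equation}\label{eq:rate}
 n^{-r/(2r+s)}
\end{equation}
is now known for full data \cite{LRRC,FS,ZLL} and for subsampling \cite{LLW}.

The better rate is more expensive. It calls for about $m=n^{s/(2r+s)}$ centres,
and this approaches $n$ as $r\to0$. The $nm$ kernel evaluations remain
subquadratic, but the factorization of an $m\times m$ matrix does not. One may
hope that this is only a defect of the known algorithms. The data are noisy, the
required accuracy is poor, and a learner is not obliged to solve any regularized
problem. The existing lower bounds leave room for this hope. Those in
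\cite{CMS,FWY} count kernel evaluations and so cannot exceed $n^2$. Those in
\cite{BIS,DMY} concern the solution of a prescribed minimization problem or
linear system, not the attainment of a learning rate.

We show that the statistical formulation offers no such shortcut. Apart from the
$nm$ term, learning costs as much as solving an arbitrary dense linear system
with the corresponding eigenvalue decay (Theorems~\ref{th:upper}
and~\ref{th:lower}). This gives a threshold in $r$ for subquadratic cost, and the
exact cost exponent below it. These statements need no unproved hypothesis, and
they cover every method that returns a kernel expansion. Our most general lower
bound, Theorem~\ref{th:pred}, concerns algorithms that return nothing but
predictions at test points. It shows that even these can be turned into linear
solvers, at the price of some preprocessing.

The reductions from linear systems to learning, and the resulting threshold, are
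the contribution of this paper. The matching algorithm is assembled from known
ideas. Its outer iteration is a variant of FALKON \cite{FALKON}, and its inner
solver is recursive preconditioning \cite{ST}. For dense matrices with decaying
spectra, recursive preconditioning was developed in \cite{DMY,DS}, and we claim
no novelty for its running time. Placing a worst-case block inside a larger
system, as in the proof of Corollary~\ref{cor:equiv}, is also done in \cite{DMY}.

Section~\ref{sec:setting} describes the estimator, the assumptions and the cost
model. Section~\ref{sec:results} contains the results. It ends with a return to
the two observations of \cite{LMP}, that one parameter serves all smoothness and
that the approximation error dominates. Below the threshold both hold for the
best subquadratic method. The proofs are collected in Section~\ref{sec:proofs}.

\section{KRR with Nystr\"om subsampling}\label{sec:setting}

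Let $J_K\colon\HK\to L_2(X,\rho_X)$ be the inclusion, and write $K_x=K(\cdot,x)$
and $T=J_K^*J_K$. Euclidean norms are denoted by $|\cdot|$, and the eigenvalues
of a non-negative operator by $\mu_1\ge\mu_2\ge\dots$. For $j\le n$ put
\[
 S_jf=j^{-1/2}\bigl(f(x_i)\bigr)_{i=1}^j\in\R^j,\qquad T_j=S_j^*S_j .
\]
Kernel ridge regression (KRR) returns the minimizer $f_z^\lm$ over $\HK$ of
\[
 R_z^\lm(f)=\frac1n\sum_{i=1}^n(f(x_i)-y_i)^2+\lm\norm{f}_{\HK}^2 .
\]

\subsection{Plain Nystr\"om subsampling}

The sample is exchangeable, so its first $m$ points form a plain subsample. With
$S=S_m$ we look for an estimator $S^*a$, $a\in\R^m$, and minimize
$R_z^\lm(S^*a)+\lm^2|a|^2$. The normal equation is $Ha=\beta$, where
\[
 H=S(T_n+\lm I)S^*+\lm^2I,\qquad \beta=\frac1n\sum_{i=1}^ny_i\,SK_{x_i}.
\]
The additional penalty makes $H$ comparable to the square of
\[
 M=SS^*+\lm I .
\]
Let $Z$ be any procedure, not necessarily linear, with
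\begin{equation}\label{eq:Z}
 |Z(v)-M^{-1}v|\le\frac{\lm}{300}\,|v| .
\end{equation}
Starting from $a=0$ we perform $\lceil25\log(4/\lm)\rceil$ steps
\begin{equation}\label{eq:iter}
 a\leftarrow a+\tfrac13Z\bigl(Z(\beta-Ha)\bigr),
\end{equation}
and we call the result $f_{z,m}^\lm=S^*a$. Apart from the calls to $Z$, a step
takes $\bigo(nm)$ operations.

\subsection{Assumptions}

The constants in the following assumptions are normalized to one by scaling the
kernel and the outputs.

\begin{ass}[kernel and noise]\label{ass:basic}
$K$ is a Mercer kernel with $K(x,x)\le1$, and $\operatorname{Var}(y\,|\,x)\le1$.
\end{ass}

\begin{ass}[source condition]\label{ass:source}
We have $f_\rho=\varphi(J_KJ_K^*)v$ with $\norm{v}_\rho\le1$. Here $\varphi$ is
continuous and increasing on $[0,1]$, $\varphi(0)=0$, and
$t\mapsto\sqrt t/\varphi(t)$ is nondecreasing.
\end{ass}

\begin{ass}[source condition for the kernel]\label{ass:kernel}
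For some $s\in(0,1]$ and all $x\in X$ we have $K_x=T^{(1-s)/2}v_x$ with
$\norm{v_x}_{\HK}\le1$.
\end{ass}

Let $\Pcl(\varphi,s)$ be the class of all pairs $(K,\rho)$ that obey
Assumptions~\ref{ass:basic}--\ref{ass:kernel}.

\begin{remark}
Assumption~\ref{ass:source} is that of \cite{LMP} without operator concavity.
Assumption~\ref{ass:kernel} is theirs with $\gamma=1-s$, and for $s=1$ it follows
from Assumption~\ref{ass:basic}. If $e_j$ are the eigenfunctions of $J_KJ_K^*$,
orthonormal in $L_2(X,\rho_X)$, then the smallest admissible $v_x$ satisfies
\begin{equation}\label{eq:vx}
 \norm{v_x}_{\HK}^2=\sum_j\mu_j(T)^s\,e_j(x)^2 .
\end{equation}
Since $u^{1-s}/(u+t)\le t^{-s}$, the assumption gives
\begin{equation}\label{eq:N}
 \sup_x\norm{(T+tI)^{-1/2}K_x}_{\HK}^2\le t^{-s},\qquad
 \Ncl(t):=\trace T(T+tI)^{-1}\le t^{-s}.
\end{equation}
The order \eqref{eq:rate} cannot be improved on $\Pcl(t^r,s)$, see \cite{ZLL}.
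\end{remark}

\subsection{Cost}

We use the real-number model. An arithmetic operation, a comparison, a square
root, a random draw and a kernel value $K(x_i,x_j)$ cost one unit each. A learner
may depend on $\varphi$ and $s$. It reads the $n$ labels, and it accesses the
inputs through kernel values. We distinguish two kinds of learners.

A \emph{kernel method} returns the coefficients of an expansion
$\hat f=\sum_ia_iK_{x_i}$. Its error is $\|\hat f-f_\rho\|_\rho$.

A \emph{predictor} also has access to $n$ further independent inputs
$x_i'\sim\rho_X$ and returns arbitrary numbers $\hat y_i$. Its error is
$(\frac1n\sum_i(\hat y_i-f_\rho(x_i'))^2)^{1/2}$.

A learner \emph{has error $e$ on a class} if, for every member of the class, its
error is at most $e$ with probability at least $3/4$.

To \emph{solve} a system $Ah=b$ means to return, with probability at least $2/3$,
a vector $h$ with $|Ah-b|\le|b|/2$. The constants are immaterial. Indeed, we may
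check the residual, repeat after a failure, and apply the solver to the residual.
Then $\bigo(\log(1/\eta))$ calls give the residual $\eta|b|$ with probability at
least $1-\eta$. The central quantity of this paper is the infimum $w(s)$ of all
$w\ge2$ such that symmetric systems of order $k$ with
\begin{equation}\label{eq:profile}
 1\le\mu_j(A)\le(k/j)^{1/s},\qquad j=1,\dots,k,
\end{equation}
can be solved at cost $\bigo(k^w)$.

\section{Main results}\label{sec:results}

Below, $c$ denotes an absolute positive constant that may change from place to
place.

\subsection{Learning and linear systems}

The first result passes from linear systems to learning.

\begin{theorem}\label{th:upper}
Let $\eps,\delta\in(0,1)$, let $\lm>0$ be small enough in terms of
$\eps,\delta,s$, and let
\[
 m=\lceil36\,\lm^{-s}\log(1/\lm)\rceil\le n .
\]
There is a choice of $Z$ for which $f_{z,m}^\lm$ is computed at cost
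\begin{equation}\label{eq:cost}
 \bigo\Bigl(\lm^{-\eps}\bigl(n\lm^{-s}+\lm^{-s\,w(s)}\bigr)\Bigr)
\end{equation}
and, for every member of $\Pcl(\varphi,s)$, with probability at least $1-\delta$,
\[
 \norm{J_Kf_{z,m}^\lm-f_\rho}_\rho\le\frac{c}{\sqrt\delta}
 \Bigl(\varphi(\lm)+\sqrt{\Ncl(\lm)/n}\Bigr).
\]
\end{theorem}

The converse shows that the second term in \eqref{eq:cost} is unavoidable. It
holds for every index function $\varphi$ and every sample size.

\begin{theorem}\label{th:lower}
Suppose that a kernel method of cost $F$ has error $\varphi(\lm)/2$ on
$\Pcl(\varphi,s)$. Let $k\ge2$ and $c\,k\log^2k\le\lm^{-s}$. Then every system
with \eqref{eq:profile} can be solved at cost $\bigo(F+k^2\log k)$.
\end{theorem}

\subsection{Efficiency of subsampling}

For $0<r\le1/2$ let $\tau(r,s)$ be the infimum of all $\tau$ such that some
kernel method of cost $\bigo(n^\tau)$ has error $\bigo(n^{-r/(2r+s)})$ on
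$\Pcl(t^r,s)$. Put
\[
 r_*(s)=\frac s4\bigl(w(s)-2\bigr).
\]

\begin{cor}\label{cor:threshold}
We have
\[
 \tau(r,s)=\frac{s\,w(s)}{2r+s}\quad\text{if }r\le2r_*(s),\qquad
 \tau(r,s)\le1+\frac{s}{2r+s}\quad\text{if }r\ge2r_*(s).
\]
In particular, for $r>r_*(s)$ plain Nystr\"om subsampling attains the rate
\eqref{eq:rate} at subquadratic cost, and for $r<r_*(s)$ no kernel method does.
\end{cor}

\begin{cor}\label{cor:equiv}
The following statements are equivalent.
\begin{enumerate}
\item For all $r\in(0,1/2]$ and $s\in(0,1]$, some kernel method attains the rate
 \eqref{eq:rate} on $\Pcl(t^r,s)$ at subquadratic cost.
\item For all $\alpha,\eps>0$, symmetric systems of order $k$ with
 $I\le A\le k^\alpha I$ can be solved at cost $\bigo(k^{2+\eps})$.
\end{enumerate}
\end{cor}

It remains to locate $w(s)$. Let $\omega\in[2,3]$ be the exponent of matrix
multiplication, and put
\[
 \bar w(s)=\begin{cases}
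 2,& s\ge1/4,\\[1mm]
 \dfrac{\omega}{1+2s(\omega-2)},& s<1/4 .
 \end{cases}
\]

\begin{proposition}\label{prop:nested}
Theorem~\ref{th:upper} holds with $\bar w(s)$ in place of $w(s)$ for an explicit
deterministic $Z$, built from nested plain subsamples. Consequently
$w(s)\le\bar w(s)$, and $r_*(s)=0$ for $s\ge1/4$.
\end{proposition}

\begin{xmpl}
Let $\Ncl(\lm)\asymp\lm^{-s_0}$ with $s_0>0$, and take $s=1$, so that no source
condition is imposed on the kernel. The parameter of \cite{LMP} is
$\lm_0\asymp n^{-1/(1+s_0)}$. Proposition~\ref{prop:nested} yields their rate
$\varphi(\lm_0)$ at the subquadratic cost $\bigo(n^{1+1/(1+s_0)+\eps})$, without
the condition $2\gamma+s_0>1$. If $2r+s_0>1$, it also yields the minimax rate at
subquadratic cost.
\end{xmpl}

\subsection{Arbitrary predictors}

The proof of Theorem~\ref{th:lower} reads the solution off the coefficients of
the expansion. A predictor has no coefficients, so it needs a different argument.

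A \emph{split system} with parameter $\kappa\ge1$ is a system $(A+A')h=b$ with
arbitrary real $k\times k$ matrices such that
\[
 \norm{A},\ \norm{A'}\le1,\qquad \norm{(A+A')^{-1}}\le\sqrt\kappa .
\]
Each of $A$ and $A'$ may first be processed \emph{on its own}, with shared random
numbers and at polynomial cost. The solver then receives both results and $b$,
and only this last stage is counted.

\begin{theorem}\label{th:pred}
For every $\eps\in(0,1)$ there is $\theta>0$ with the following property. Suppose
that a predictor with sample size $n$ and cost $F$ has error
$\theta\varphi(\lm)$ on $\Pcl(\varphi,s)$, where $\varphi(\lm)\le1/2$. Let
\[
 65\,\kappa\,(3k)^{1/s}\le1/\lm,\qquad ck\le n .
\]
Then split systems of order $k$ with parameter $\kappa$ can be solved at cost
$\bigo(\kappa^\eps(F+nk))$, after preprocessing of cost polynomial in $n$ and
$\kappa$.
\end{theorem}

The proof uses only the linear kernel. It remains valid if the predictor is also
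given the inputs as vectors.

Conjugate gradients solve symmetric systems with $I\le A\le\kappa I$, and split
systems with parameter $\kappa$, in about $k^2\sqrt\kappa$ operations. Fast
elimination takes about $k^\omega$. The two methods tie at
$\kappa=k^{2\omega-4}$, and we know of no algorithm that beats them there by a
power of $k$.

\begin{hyp}
We have $\omega>2$. Moreover, with $\kappa=k^{2\omega-4}$, there is no $\eps>0$
for which either of the following can be solved at cost
$\bigo(k^{\omega-\eps})$:
\begin{enumerate}
\item[(a)] all symmetric systems with $I\le A\le\kappa I$;
\item[(b)] all split systems with parameter $\kappa$.
\end{enumerate}
\end{hyp}

\begin{cor}\label{cor:hyp}
Under the Hypothesis we have $w(s)=\bar w(s)$, so that
\[
 r_*(s)=\frac{s\,(1-4s)(\omega-2)}{4\,(1+2s(\omega-2))}>0
 \qquad\text{for } s<1/4 .
\]
For $r<r_*(s)$, no predictor of cost $\bigo(n^2)$ attains the rate
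\eqref{eq:rate} on $\Pcl(t^r,s)$. Part \textup{(b)} is used only for this last
assertion.
\end{cor}

\begin{remark}
The Hypothesis is not proved here. It is supported by the lower bounds for
algorithms that use only matrix--vector products \cite{NY,DEM}. Part~(b) is
formulated for this paper, in the spirit of the conjectures with preprocessing in
\cite{HKNS}. Corollary~\ref{cor:hyp} and Corollary~\ref{cor:param}(3) are the
only statements that depend on the Hypothesis. All our lower bounds concern the
worst case over $\Pcl(\varphi,s)$, and a particular kernel may be easier.
\end{remark}

\subsection{Parameter choice}

Below the threshold one has to give up either the rate or the subquadratic cost.
If the cost is kept, the best choice is governed by
\[
 \lm_*=n^{-2/(s\,w(s))},
\]
which does not depend on the smoothness.

\begin{cor}\label{cor:param}
Let $0<r<r_*(s)$ and $\eps\in(0,1)$. On $\Pcl(t^r,s)$ the following holds.
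\begin{enumerate}
\item With $\lm=\lm_*^{1-\eps}$, the estimator $f_{z,m}^\lm$ has subquadratic
 cost and error $\bigo(\lm_*^{(1-\eps)r})$. The term $\sqrt{\Ncl(\lm)/n}$ is of
 smaller order than $\lm^r$.
\item No kernel method of cost $\bigo(n^2)$ has error
 $\bigo(\lm_*^{(1+\eps)r})$.
\item Under the Hypothesis, no predictor of cost $\bigo(n^2)$ has this error
 either.
\end{enumerate}
\end{cor}

\section{Proofs}\label{sec:proofs}

Throughout Sections~\ref{sec:reg}--\ref{sec:proof-upper} we assume $\lm\le1/2$.

\subsection{Regularization bounds}\label{sec:reg}

Let $f_\lm=(T+\lm I)^{-1}J_K^*f_\rho$. Spectral calculus gives
\begin{equation}\label{eq:bias}
 \norm{f_\rho-J_Kf_\lm}_\rho^2+\lm\norm{f_\lm}_{\HK}^2
 \le\sup_{0<t\le1}\frac{\lm\,\varphi(t)^2}{\lm+t}\le\varphi(\lm)^2 .
\end{equation}
The last step uses the monotonicity of $\varphi$ for $t\le\lm$, and that of
$\varphi(t)^2/t$ for $t\ge\lm$. We shall also use that, for any bounded operator
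$B$ and $t>0$,
\begin{equation}\label{eq:wood}
 (B^*B+tI)^{-1}=t^{-1}\bigl(I-B^*(BB^*+tI)^{-1}B\bigr).
\end{equation}

\subsection{Probabilistic bounds}

\begin{lemma}\label{lem:conc}
Let $\lm\le t\le1$ and $j\ge36\,t^{-s}\log(1/\lm)$. With probability at least
$1-16\lm$,
\begin{equation}\label{eq:conc}
 \tfrac12(T+tI)\le T_j+tI\le\tfrac32(T+tI).
\end{equation}
\end{lemma}

\begin{proof}
We use the following form of Bernstein's inequality \cite[Thm.~7.7.1]{Tropp}. Let
$Y_i$ be independent centred symmetric matrices with $\norm{Y_i}\le R$ and
$\sum\mathbf EY_i^2\le V$. Then, for $u\ge\norm V^{1/2}+R/3$,
\[
 \mathbf P\Bigl(\Bigl\|\sum Y_i\Bigr\|>u\Bigr)\le
 8\,\frac{\trace V}{\norm V}\exp\Bigl(-\frac{u^2/2}{\norm V+Ru/3}\Bigr).
\]
Put $b=t^{-s}$, $\xi_i=(T+tI)^{-1/2}K_{x_i}$, $D=T(T+tI)^{-1}$ and
$Y_i=(\xi_i\otimes\xi_i-D)/j$. By \eqref{eq:N} we may take $R=b/j$ and
$V=(b/j)(D+e\otimes e)$, where $e$ is any unit vector. Then
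$b/j\le\norm V\le2b/j$ and $\trace V/\norm V\le2b$. For $u=1/2$ the bound is at
most $16\,b\exp(-j/(18b))\le16\lm$. This applies to the compression to every
finite-dimensional subspace containing $e$, and hence in $\HK$.
\end{proof}

Next, $f_z^\lm-f_\lm=(T_n+\lm I)^{-1}\zeta$, where
\[
 \zeta=\frac1n\sum_{i=1}^n\bigl(y_i-f_\lm(x_i)\bigr)K_{x_i}-\lm f_\lm
\]
has mean zero. By \eqref{eq:N}, \eqref{eq:bias} and $n\ge\lm^{-s}$,
\begin{equation}\label{eq:var}
 \mathbf E\norm{(T+\lm I)^{-1/2}\zeta}_{\HK}^2
 \le\frac{\Ncl(\lm)+\lm^{-s}\varphi(\lm)^2}{n}
 \le\frac{\Ncl(\lm)}n+\varphi(\lm)^2 .
\end{equation}

\subsection{Proof of Theorem~\ref{th:upper}}\label{sec:proof-upper}

We work on the event that \eqref{eq:conc} holds for $t=\lm$ and $j\in\{m,n\}$.
There $T_n+\lm I$ and $T_m+\lm I$ agree up to a factor $3$.

\emph{The procedure $Z$.} From $j/2\le\Ncl(\mu_j(T))$ and \eqref{eq:N} we get
$\mu_j(T)\le(2/j)^{1/s}$. Hence, for $j\le m$,
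\[
 1\le\mu_j(M/\lm)\le\tfrac32(2\lm^{-s}/j)^{1/s}+\tfrac32\le(3m/j)^{1/s}.
\]
So $M/\lm$, extended by an identity block to order $3m$, obeys
\eqref{eq:profile}. A relative residual of $\lm^2/300$ implies \eqref{eq:Z}. It
is reached with probability $1-\bigo(\lm^2)$ by $\bigo(\log(1/\lm))$ calls of a
solver whose exponent is as close to $w(s)$ as we like. There are
$\bigo(\log(1/\lm))$ uses of $Z$, and we stop each call at its time bound. This
proves \eqref{eq:cost}. From now on we assume that \eqref{eq:Z} holds in every
use.

\emph{The iteration.} Put $G=SS^*$. Since $S(T_m+\lm I)S^*=G^2+\lm G$,
\[
 \tfrac14M^2\le\tfrac13(G^2+\lm G+\lm^2I)\le H\le3M^2 .
\]
Let $a^*=H^{-1}\beta$, $e=M(a-a^*)$ and $v=\beta-Ha=-HM^{-1}e$. As
$\lm I\le M\le2I$, we have $|v|\le6|e|$, and \eqref{eq:Z} gives
$|Z(Z(v))-M^{-2}v|\le|v|/100$. A step \eqref{eq:iter} replaces $e$ by
\[
 \bigl(I-\tfrac13M^{-1}HM^{-1}\bigr)e+\tfrac13M\bigl(Z(Z(v))-M^{-2}v\bigr),
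\]
whose norm is at most $(\frac{11}{12}+\frac1{25})|e|\le\frac{24}{25}|e|$. The
final iterate therefore satisfies
\begin{equation}\label{eq:opt}
 |H^{1/2}(a-a^*)|\le\lm\,|H^{1/2}a^*| .
\end{equation}

\emph{The error.} Write $\norm f_z=\|(T_n+\lm I)^{1/2}f\|_{\HK}$ and
$\Delta=\|f_z^\lm-f_\lm\|_z$. Up to an additive constant, the functional that we
minimize is
\[
 \Phi(a)^2:=\norm{S^*a-f_z^\lm}_z^2+\lm^2|a|^2
 =\Phi(a^*)^2+|H^{1/2}(a-a^*)|^2 .
\]
We compare with $a^0=M^{-1}Sf_\lm$, for which
$f_\lm-S^*a^0=\lm(T_m+\lm I)^{-1}f_\lm$. By \eqref{eq:bias},
\[
 \norm{f_\lm-S^*a^0}_z\le\sqrt{3\lm}\norm{f_\lm}_{\HK}\le\sqrt3\,\varphi(\lm),
 \qquad \lm|a^0|\le\tfrac12\varphi(\lm).
\]
Thus $\Phi(a^*)\le\Phi(a^0)\le\Delta+3\varphi(\lm)$. Moreover,
\[
 |H^{1/2}a^*|\le\Phi(0)\le\Delta+\sqrt2\norm{f_\lm}_{\HK}
 \le\Delta+\sqrt{2/\lm}\;\varphi(\lm).
\]
With \eqref{eq:opt} this gives $\Phi(a)\le2\Delta+4\varphi(\lm)$. Since
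$\norm{J_Kf}_\rho\le\sqrt2\norm f_z$, we arrive at
\[
 \norm{J_Kf_{z,m}^\lm-f_\rho}_\rho
 \le\varphi(\lm)+\sqrt2\,\bigl(3\Delta+4\varphi(\lm)\bigr).
\]
Finally $\Delta\le\sqrt2\,\|(T+\lm I)^{-1/2}\zeta\|_{\HK}$, and we apply Markov's
inequality to \eqref{eq:var} at level $\delta/2$. The other exceptional events
have total probability $\bigo(\lm)$, which is below $\delta/2$ for small $\lm$.
\qed

\subsection{Proof of Theorem~\ref{th:lower}}

Adding an identity block preserves \eqref{eq:profile}, so we may assume that $k$
is a power of two. To enforce Assumption~\ref{ass:kernel} we use the random
rotation of \cite{AC}. Let $U$ be the normalized Hadamard matrix multiplied from
the right by a diagonal matrix of independent random signs. The matrix $UAU^*$ is
computed in $\bigo(k^2\log k)$ operations. Take $X=\{1,\dots,k\}$ with the
uniform distribution, and
\[
 K(x,x')=k\lm\,(UAU^*)_{xx'} .
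\]
A kernel value is now a table entry. The integral operator is
$J_KJ_K^*=\lm UAU^*$, and its spectrum lies above $\lm$. The sum in \eqref{eq:vx}
equals
\[
 k\lm^s(UA^sU^*)_{xx}=\lm^s|A^{s/2}\sigma_x|^2,
\]
where $\sigma_x$ is a vector of independent random signs. Hoeffding's inequality
in Hilbert space \cite{Pinelis} gives
$\mathbf P(|A^{s/2}\sigma_x|^2\ge u\trace A^s)\le2e^{-u/2}$. By
\eqref{eq:profile}, $\trace A^s\le k(1+\log k)$. We take $u=2\log(24k)$ and use
the condition on $k$. With probability at least $11/12$, the sum \eqref{eq:vx} is
then at most one for all $x$. In this case Assumption~\ref{ass:kernel} holds.
Also $\trace T^s\le1$, so that $\norm T\le1$ and $K(x,x)\le1$.

Given $b\ne0$, let $f_\rho=\varphi(\lm)\sqrt k\,Ub/|b|$ and $y_i=f_\rho(x_i)$.
Then $\norm{f_\rho}_\rho=\varphi(\lm)$, and the lower bound on the spectrum gives
Assumption~\ref{ass:source}. We run the method and add up the coefficients that
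belong to the same point of $X$. This yields $a\in\R^k$ with
$\hat f=k\lm UAU^*a$. The inequality $\|\hat f-f_\rho\|_\rho\le\varphi(\lm)/2$
says exactly that
\[
 h=\frac{\sqrt k\,\lm\,|b|}{\varphi(\lm)}\,U^*a
 \qquad\text{satisfies}\qquad |Ah-b|\le|b|/2 .
\]
This happens with probability at least $3/4-1/12=2/3$. \qed

\subsection{Proof of Proposition~\ref{prop:nested}}

Fix an integer $L\ge1/\eps$ and put, for $l=0,\dots,L$,
\[
 t_0=\lm^{1/(1+2s(\omega-2))},\quad q=(t_0/\lm)^{1/L},\quad t_l=t_0q^{-l},\quad
 m_l=\lceil36\,t_l^{-s}\log(1/\lm)\rceil .
\]
Thus $t_L=\lm$ and $m_L=m$. Write
\[
 \Sigma_l=S_{m_l},\qquad C_l=\Sigma_l^*\Sigma_l+t_lI,\qquad
 M_l=\Sigma_l\Sigma_l^*+t_lI .
\]
With probability at least $1-16(L+1)\lm$, \eqref{eq:conc} holds for all pairs
$(t_l,m_l)$, and then $C_l/(3q)\le C_{l+1}\le3C_l$.

We construct symmetric maps $Z_l$ with $\|Z_l-M_l^{-1}\|\le\lm/300$, and take
$Z=Z_L$. The matrix $Z_0=M_0^{-1}$ is computed directly. Chebyshev approximation
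provides a polynomial $p$ of degree $\bigo(\sqrt q\log(1/\lm))$ with
\[
 |1-u\,p(u)|\le\lm^3/300,\qquad u\in[1/(6q),\,9/2].
\]
Given $Z_l$, define
\[
 B_l=t_l^{-1}(I-\Sigma_l^*Z_l\Sigma_l),\qquad Q_l=p(B_lC_{l+1})B_l,\qquad
 Z_{l+1}=t_{l+1}^{-1}(I-\Sigma_{l+1}Q_l\Sigma_{l+1}^*).
\]
These operators are self-adjoint. By \eqref{eq:wood} and $\norm{\Sigma_l}\le1$ we
have $\|B_l-C_l^{-1}\|\le1/300$. As $C_l\le2I$, it follows that
$\frac12C_l^{-1}\le B_l\le\frac32C_l^{-1}$. So the spectrum of
$Y=C_{l+1}^{1/2}B_lC_{l+1}^{1/2}$ lies in $[1/(6q),9/2]$. From
$C_{l+1}^{1/2}Q_lC_{l+1}^{1/2}=Yp(Y)$ we obtain
$\|Q_l-C_{l+1}^{-1}\|\le\lm^2/300$. Applying \eqref{eq:wood} to
$B=\Sigma_{l+1}^*$ completes the induction.

The operators are only ever applied to vectors. Every function that occurs in an
application of $Z_{l+1}$ is an expansion over the first $m_{l+1}$ points. Hence
the cost $F_l$ of applying $Z_l$ obeys $F_0=\bigo(m_0^2)$ and
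\[
 F_{l+1}\le c\sqrt q\,\log(1/\lm)\,(F_l+m_{l+1}^2).
\]
Up to a power of $\log(1/\lm)$, therefore, $F_L$ is bounded by
\[
 \sqrt q\,\max_l\sqrt{t_l/\lm}\;t_l^{-2s}
 =\sqrt q\,\max\{\lm^{-2s},t_0^{-s\omega}\}
 \le\lm^{-\eps/2}\lm^{-s\bar w(s)} .
\]
The single inversion of $M_0$ costs $m_0^{\omega+o(1)}$ operations
\cite{Strassen}, which is within the claimed bound. The error analysis of
Section~\ref{sec:proof-upper} applies unchanged.

With $\lm=n^{-1/(2r+s)}$ we have thus obtained a kernel method with error
$\bigo(\lm^r)$ on $\Pcl(t^r,s)$ and cost
$\bigo(\lm^{-\eps-\max\{2r+2s,\,s\bar w(s)\}})$. Theorem~\ref{th:lower}, applied
with a constant multiple of $\lm$, gives $w(s)\le\max\{2+2r/s,\bar w(s)\}$. Now
let $r\to0$. \qed

\begin{remark}
With $t_0=1$ the same construction needs no fast matrix multiplication and stores
only $\bigo(n)$ numbers. Its cost is
$\bigo(\lm^{-\eps}(n\lm^{-s}+\lm^{-1/2}))$. It attains \eqref{eq:rate} at
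subquadratic cost whenever $2r+s>1/4$.
\end{remark}

\subsection{Proof of Theorem~\ref{th:pred}}

If we could evaluate $f_\rho$ ourselves, the predictions would tell us nothing.
We therefore generate input and label from a latent vector in such a way that the
input determines only a projection of that vector. The predictor then has to
compute this projection. Put $q=4^{1/\eps}$ and $\theta=1/(24q^2)$.

\emph{Step 1: the learning problems.} For $0<\sigma\le1$ define
$E_\sigma\colon\R^{2k}\to\R^{3k}$ and $V_\sigma\colon\R^k\to\R^{3k}$ by
\[
 E_\sigma(p,p')=(p-p',\ A^*p+A'^*p',\ -\sigma p'),\qquad
 V_\sigma h=(-\sigma Ah,\ \sigma h,\ (A+A')h).
\]
Clearly $\norm{E_\sigma}^2\le5$. Suppose that $|E_\sigma(p,p')|=1$. Then
$|p-p'|\le1$, and
\[
 (A+A')^*p'=(A^*p+A'^*p')-A^*(p-p')
\]
shows that $|p'|\le2\sqrt\kappa$ and $|p|\le3\sqrt\kappa$. So the spectrum of
$E_\sigma^*E_\sigma$ lies in $[1/(13\kappa),5]$. For $g=(g^1,g^2,g^3)$ we have
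\begin{equation}\label{eq:split}
 E_\sigma^*g=(g^1+Ag^2,\ -g^1+A'g^2-\sigma g^3).
\end{equation}
Hence $E_\sigma^*V_\sigma=0$, and by counting dimensions the range of $V_\sigma$
is $\ker E_\sigma^*$. Let $P_\sigma$ be the orthogonal projection onto this
space.

Let $g$ be uniform on the sphere of radius $\sqrt{3k}$ in $\R^{3k}$, so that its
covariance is $I$. For a unit vector $v\in\R^{3k}$ and $t=(3k)^{-1/s}$ put
\[
 x=\sqrt{t/5}\;E_\sigma^*g,\qquad y=\varphi(\lm)\langle v,g\rangle,\qquad
 K(x,x')=\langle x,x'\rangle,
\]
and let $X$ be the support of $x$. The nonzero eigenvalues of $J_KJ_K^*$ lie in
$[t/(65\kappa),t]\subset[\lm,t]$. The corresponding eigenfunctions are the
coordinates of $g$ in an orthonormal basis of the range of $E_\sigma$. The sum
\eqref{eq:vx} is thus at most $t^s|g|^2=1$, and $K(x,x)\le3kt\le1$. Given $x$,
the vector $(I-P_\sigma)g$ is determined, while $P_\sigma g$ is uniform on a
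centred sphere of radius at most $\sqrt{3k}$ in a space of dimension $k$.
Therefore
\[
 f_\rho(x)=\varphi(\lm)\,\langle(I-P_\sigma)v,g\rangle,\qquad
 \operatorname{Var}(y\,|\,x)\le3\varphi(\lm)^2\le1 .
\]
The function $f_\rho$ lies in the span of those eigenfunctions and has norm at
most $\varphi(\lm)$. So the problem belongs to $\Pcl(\varphi,s)$.

\emph{Step 2: approximate projections.} We draw $2n$ latent vectors from the
shared random numbers. By \eqref{eq:split}, the Gram matrix of the $2n$ inputs is
the sum of a matrix that involves only $A$ and one that involves only $A'$. These
two are tabulated in the preprocessing. Afterwards a kernel value costs one
addition, and the labels for any $v$ cost $\bigo(nk)$.

We run the predictor. Let $G$ be the $n\times3k$ matrix whose rows are the latent
vectors of the test inputs. With probability at least $3/4$,
\[
 n^{-1/2}\,\bigl|\hat y/\varphi(\lm)-G(I-P_\sigma)v\bigr|\le\theta .
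\]
The rows of $G$ are independent, isotropic and sub-Gaussian with an absolute
constant. For $n\ge ck$ this implies $\norm{G^*G/n-I}\le1/2$ with probability at
least $0.95$ \cite[Thm.~4.6.1]{Ver}. On both events the least squares solution of
$Gu=\hat y/\varphi(\lm)$ is within $\sqrt2\,\theta$ of $(I-P_\sigma)v$. It is
approximated by $\bigo(\log(1/\theta))$ Richardson steps of cost $\bigo(nk)$
each. In this way we find $P_\sigma v$ up to an error $2\theta$, with probability
at least $0.7$.

We repeat this $R$ times with fresh latent vectors, and select a result that is
within $4\theta$ of more than half of the results, as in \cite{NY}. By
homogeneity, for every $v\in\R^{3k}$ we obtain a vector $u$ with
\begin{equation}\label{eq:proj}
 |u-P_\sigma v|\le\eta|v|,\qquad \eta:=6\theta=1/(4q^2),
\end{equation}
except with probability $e^{-cR}$. We call this a \emph{projection call}. Each
call uses its own tables, so $v$ may depend on earlier calls.

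\emph{Step 3: from projections to preimages.} The vector $u$ is close to the
range of $V_\sigma$, but $V_\sigma$ is ill-conditioned, and $u$ does not directly
reveal a good preimage. We construct, for $\sigma=1,q^{-1},q^{-2},\dots$, a
procedure $\mathcal R_\sigma$ which, given $v$, returns $h$ with
\begin{equation}\label{eq:pre}
 |V_\sigma h-P_\sigma v|\le|v|/q,
\end{equation}
provided that all its projection calls succeed. We may assume that $|v|=1$.
Define $h^*$ by $V_\sigma h^*=P_\sigma v$, and obtain $u=(u^1,u^2,u^3)$ from
\eqref{eq:proj}.

For $\sigma=1$ we return $h=u^2$. Then $|h-h^*|\le\eta$ and
$\norm{V_1}\le\sqrt6$, which gives \eqref{eq:pre}.

For $\sigma<1$ put $\sigma'=q\sigma$ and $u'=(qu^1,qu^2,u^3)$. Then
\[
 |u'-V_{\sigma'}h^*|\le q\eta,\qquad |u'|\le2q .
\]
In particular, $|(I-P_{\sigma'})u'|\le q\eta$ and
$|P_{\sigma'}u'-V_{\sigma'}h^*|\le q\eta$. We set $h_0=0$ and
\[
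 h_{j+1}=h_j+\mathcal R_{\sigma'}(u'-V_{\sigma'}h_j),\qquad j=0,1,2,
\]
and return $h_3$. By induction, the errors
$d_j=|V_{\sigma'}h_j-P_{\sigma'}u'|$ satisfy $d_0\le2q$ and
$d_{j+1}\le(d_j+q\eta)/q$. Hence $d_3\le2/q^2+q\eta$, and since $q\ge4$,
\[
 |V_\sigma(h_3-h^*)|\le|V_{\sigma'}(h_3-h^*)|\le\frac2{q^2}+2q\eta\le\frac1q .
\]
This is \eqref{eq:pre}.

\emph{Step 4: the solver.} Let $l$ be the least integer with
$\sigma=q^{-l}\le1/(8\sqrt\kappa)$, and apply $\mathcal R_\sigma$ to
$v=(0,0,b)$. We have
\[
 |v-P_\sigma v|\le|v-V_\sigma(A+A')^{-1}b|\le\sigma\sqrt{2\kappa}\,|b|\le|b|/4 .
\]
So the output satisfies $|(A+A')h-b|\le|V_\sigma h-v|\le|b|/2$. There are at most
$3^{l+1}=\bigo(\kappa^{\eps/2})$ projection calls. With $R=\bigo(\log(2\kappa))$,
all of them succeed with probability at least $2/3$. The total cost is
$\bigo(\kappa^\eps(F+nk))$. \qed

\subsection{Proofs of the corollaries}

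Write $w=w(s)$. Whenever a learner is turned into a solver, we choose for each
large $k$ the least $n$ for which the theorem in question applies.

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
Theorem~\ref{th:upper} with $\lm=n^{-1/(2r+s)}$ gives
\[
 \tau(r,s)\le\max\{2r+2s,\ sw\}/(2r+s).
\]
The second entry is the larger one exactly when $r\le2r_*(s)$, and then $w>2$.
Conversely, let a kernel method attain \eqref{eq:rate} at cost $\bigo(n^\tau)$.
Theorem~\ref{th:lower} applies with $\lm\asymp n^{-1/(2r+s)}$ and gives
$w\le\max\{2,\tau(2r+s)/s\}$. For $w>2$ this is the matching lower bound.
Finally, $sw/(2r+s)$ equals $2$ at $r=r_*(s)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:equiv}]
By Corollary~\ref{cor:threshold}, statement (1) means that $w(s)=2$ for all $s$.
This follows from (2), because \eqref{eq:profile} implies $I\le A\le k^{1/s}I$.
Conversely, a matrix with $I\le A\le k^\alpha I$ obeys \eqref{eq:profile} once it
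is extended by an identity block to order $\lceil k^{1+\alpha s}\rceil$. The
system can therefore be solved at cost
\begin{equation}\label{eq:flat}
 \bigo\bigl(k^{(1+\alpha s)w(s)+\eps}\bigr),\qquad \eps>0 .
\end{equation}
If $w(s)=2$ for all $s$, we let $s\to0$.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:hyp} and~\ref{cor:param}]
For $\alpha=2\omega-4$, the bound \eqref{eq:flat} and part (a) of the Hypothesis
give $w\ge\bar w(s)$. Proposition~\ref{prop:nested} gives equality, and the
formula for $r_*(s)$ follows.

Now let $r<r_*(s)$, which means that $2r+s<sw/2$ and implies $w>2$. For
$\lm=\lm_*^{1-\eps}$ we have
\[
 \lm^{-sw}=n^{2-2\eps},\qquad \lm^{-s}\le n^{1-\eps},\qquad
 \lm^{-s}/n\le n^{-\eps}\lm^{2r}.
\]
So Corollary~\ref{cor:param}(1) follows from Theorem~\ref{th:upper}.

For (2) and (3), suppose that a learner of cost $\bigo(n^2)$ has error
$\bigo(\lm_*^{(1+\eps)r})$. Put $\lm=\lm_*^{1+\eps/2}$. The error is then
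$o(\lm^r)$, and $\lm^{-sw}=n^{2+\eps}$. If the learner is a kernel method,
Theorem~\ref{th:lower} gives $w\le\max\{2,2w/(2+\eps)\}$, which is false.

If it is a predictor, assume the Hypothesis. Then $s<1/4$ and $w=\bar w(s)$, and
we may take $\eps<\omega-2$. We apply Theorem~\ref{th:pred} with
$\kappa=k^{2\omega-4}$. Its first condition holds for some $k$ with
$k^\omega\asymp\lm^{-sw}=n^{2+\eps}$, and then $k=o(n)$. Split systems are thus
solved at cost $\bigo(\kappa^{\eps'}k^{2\omega/(2+\eps)})$ for every $\eps'>0$.
This contradicts part (b) and proves (3).

Since $2r+s<sw/2$, the rate \eqref{eq:rate} is $\bigo(\lm_*^{(1+\eps)r})$ for
small $\eps$. So the last assertion of Corollary~\ref{cor:hyp} follows from (3).
\end{proof}

\end{document}
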